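\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[margin=1.3in]{geometry}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}^{d-1}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\eps{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Problem}{Problem}

\begin{document}

\title[Degenerate Limits for Sliced OT]{Degenerate Limits for Sliced Optimal Transport under the Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sliced quadratic transportation cost between a sample from $P$ and a probability $Q$ satisfies a central limit theorem when $P$ has a density and a support with connected interior and negligible boundary, and both laws have enough moments. The limiting variance has been stated to be positive whenever $P\ne Q$. We show that this fails in every dimension $d\geq 2$. We construct $P\neq Q$ with Schwartz densities that meet all these assumptions and for which the estimation error is almost surely positive, with mean $n^{-1+o(1)}$. Such pairs exist arbitrarily close to any Schwartz density, and in each of them $P$ is a strict $\mathcal W_\infty$-local minimizer of the sliced cost to $Q$. A smooth spurious critical point was known in the plane, with heavy tails. The existence of one in higher dimension, or with all moments finite, was open. Our examples have unbounded support.
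\end{abstract}

\maketitle

\section{Introduction}

Averaging transportation costs over one-dimensional projections is a popular way around the curse of dimensionality in optimal transport (OT). The resulting sliced cost \cite{Rabin,Bonnotte} is cheap to compute and can be estimated at the parametric rate. Its limit theory is organized around two cases. Under the null, $P=Q$, the limit at rate $\sqrt n$ is degenerate. Under the alternative, $P\neq Q$, one expects a Gaussian limit with positive variance, on which confidence intervals can be based. This paper shows that the second expectation can fail for very regular distributions.

We start with some notation. We write $\mathcal T_2$ for the OT cost associated with the squared Euclidean distance, $\sigma$ for the uniform probability on $\Sph$, and $P^u$ for the law of $u\cdot X$ when $X\sim P$. The sliced cost is
\[
\cS_2(P,Q)=\int_{\Sph}\mathcal T_2(P^u,Q^u)\,d\sigma(u).
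\]
In our examples all projections have positive densities on $\R$. There is then a unique increasing map $T_u$ with $T_u\sharp P^u=Q^u$, and it is optimal. The corresponding OT potential and its average, the \emph{sliced potential}, are
\begin{equation}\label{eq:potential}
f_u(t)=2\int_0^t(r-T_u(r))\,dr,\qquad \Phi(x)=\int_{\Sph}f_u(u\cdot x)\,d\sigma(u).
\end{equation}
Finally, $P_n$ is the empirical measure of $n$ independent observations from $P$.

Central limit theorems (CLTs) for $\cS_2(P_n,Q)$ were obtained in \cite{MBW,XiWeed,GKRS}, and for unbounded supports in \cite{RBL}. The last result is presented in the survey \cite[Theorem~5.1]{survey}. For the quadratic cost it reads as follows. Suppose that
\begin{itemize}
\item[(A)] $P$ and $Q$ have finite moments of some order greater than $4$, $P$ has a density, and $\supp(P)$ has connected interior and Lebesgue negligible boundary.
\end{itemize}
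Then
\begin{equation}\label{eq:CLT}
\sqrt n\big(\cS_2(P_n,Q)-\E[\cS_2(P_n,Q)]\big)\underset{w}{\to}N(0,v_2^2(P,Q)).
\end{equation}
The limiting variance is ${\rm Var}_P(\Phi)$, and the statement in \cite{survey} adds that it vanishes only if $P=Q$. This is true on the line. It is also true for unsliced OT, where a constant potential forces the OT map to be the identity. For the sliced cost, however, the potentials of different directions can cancel in \eqref{eq:potential}.

The same cancellation matters in optimization. If $\Phi$ is constant on the support of $P$, then $P$ is a critical point of $\cS_2(\cdot,Q)$, that is, a stationary state of the sliced Wasserstein flow. Bonnotte \cite[Lemma~5.7.2]{Bonnotte} proved that criticality implies $P=Q$ for positive densities on a common ball. Cozzi and Santambrogio \cite{CS} showed that the flow reaches a standard Gaussian target from every initial law with finite entropy and second moment. Singular critical points appear in \cite{CS,VKM}, and \cite{VKM} asks whether there are absolutely continuous ones other than $Q$. The closest work to ours is the recent preprint \cite{planar}, which gives a smooth and stable example in the plane. That example has an $|x|^{-5}$ tail, so it lies outside (A) and does not decide whether the limit in \eqref{eq:CLT} can be degenerate. The extensions to $d\geq3$ and to laws with all moments finite are left open in \cite{planar}.

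We obtain both extensions at once, within (A). In every dimension $d\geq2$ we construct $P\ne Q$ with Schwartz densities such that $\Phi$ vanishes near the support of $P$. For these pairs the empirical cost behaves as it does under the null, and the natural rate is almost $n$ rather than $\sqrt n$. The convergence in \eqref{eq:CLT} is not affected. But the positivity of the variance is false, and it is not restored by requiring any number of derivatives or moments.

Section~\ref{sec:main} contains the results, comments on their assumptions and an outline of the construction. Section~\ref{sec:open} lists some open problems. Complete proofs are in the supplementary material that follows the references.

\section{A degenerate limit under the alternative}\label{sec:main}

\subsection{Constant sliced potentials}
Recall that a Schwartz function is a smooth function all of whose derivatives decay faster than any power. We give the Schwartz space its usual topology.

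\begin{theorem}\label{thm:main}
Fix $d\geq2$ and $\eta\in(0,\frac12)$. Let $\rho_*$ be a Schwartz probability density on $\R^d$ and $\mathcal V$ a neighborhood of $\rho_*$ in the Schwartz space. There exist probabilities $P\neq Q$ with densities $\rho,q\in\mathcal V$ for which the following hold.
\begin{enumerate}
\item The density $q$ is everywhere positive. The set $\{\rho=0\}$ is a locally finite union of disjoint compact polyhedra, and its complement is connected and equal to $\inte(\supp(P))$. In particular, {\rm (A)} holds.
\item For every $u\in\Sph$ the map $T_u$ is $\mathcal C^1$ on $\R$, with $|T_u'-1|\leq\eta$.
\item The sliced potential $\Phi$ vanishes on $\Omega=\{x:{\rm dist}(x,\supp(P))\leq1\}$.
\end{enumerate}
\end{theorem}

We call the polyhedra \emph{holes}. The proof adds them one at a time, and each new hole improves the decay of the densities by one power. If only finitely many moments are required, one can stop after the first step and a single hole suffices.

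The choice of the standard Gaussian for $\rho_*$ is of some interest. It shows that the convergence theorem of \cite{CS} is lost under an arbitrarily small Schwartz perturbation of the target.

\subsection{The fluctuation and the centering constants}
The next result describes the empirical cost directly, without using the formula for $v_2^2$.

\begin{theorem}\label{thm:rate}
The pair $(P,Q)$ in Theorem~\ref{thm:main} can be chosen so that the following hold.
\begin{enumerate}
\item For every probability $\nu$ on $\Omega$ with finite second moment,
\begin{equation}\label{eq:pyth}
(1-\eta)\cS_2(\nu,P)\leq\cS_2(\nu,Q)-\cS_2(P,Q)\leq(1+\eta)\cS_2(\nu,P).
\end{equation}
In particular, $\cS_2(P_n,Q)>\cS_2(P,Q)$ almost surely, for every $n$.
\item There is $c>0$ and, for each $\delta>0$, a constant $C_\delta$ such that
\begin{equation}\label{eq:rate}
c\,n^{-1}\leq\E\big|\cS_2(P_n,Q)-\cS_2(P,Q)\big|\leq C_\delta\, n^{-1+\delta},\qquad n\geq1.
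\end{equation}
\end{enumerate}
\end{theorem}

Thus, for every $a<1$, the sequence $n^a(\cS_2(P_n,Q)-c_n)$ tends to zero in $L_1$, whether the centering $c_n$ is the expected cost or the population cost. In particular, $v_2^2(P,Q)=0$. Since the estimation error has a fixed sign, no rescaling of it has a nondegenerate Gaussian limit.

Every $\nu$ within distance $1$ of $P$ in the $\infty$-Wasserstein metric $\mathcal W_\infty$ is carried by $\Omega$. Hence \eqref{eq:pyth} also says that $P$ is a strict $\mathcal W_\infty$-local minimizer of $\cS_2(\cdot,Q)$. The inequality follows from the more general bound
\begin{equation}\label{eq:stab}
\Big|\cS_2(\nu,Q)-\cS_2(P,Q)-\int\Phi\,d(\nu-P)-\cS_2(\nu,P)\Big|\leq\eta\,\cS_2(\nu,P),
\end{equation}
which holds for every $\nu$ with finite second moment as soon as $|T_u'-1|\le\eta$. This is a sliced version of the stability bound in \cite[Theorem~6]{MBNW}.

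\subsection{The role of the holes}
Taking $\nu=Q$ in \eqref{eq:stab} gives
\[
\int\Phi\,d(P-Q)\geq(2-\eta)\cS_2(P,Q).
\]
So, for maps as in Theorem~\ref{thm:main}, a degenerate limit with $P\neq Q$ requires $Q$ to charge the complement of $\supp(P)$, in agreement with Bonnotte's lemma. The same argument applies with $P$ and $Q$ exchanged. As $q>0$, it shows that the sliced potential from $Q$ to $P$ has positive variance under $Q$. The degeneracy therefore depends on which of the two laws is sampled.

\subsection{Outline of the construction}
We prescribe the sliced potential and recover $Q$ from it. A function $U$ supported in a hole determines, by Radon inversion, displacements $T_u(t)-t$ with sliced potential $-2U$. Given $P$, we would like to define $Q$ by $Q^u=T_u\sharp P^u$. There are three difficulties.

First, $Q$ must be positive in the hole, where $P$ leaves no margin. To first order in $U$, the density of $Q$ there is given by an operator of order $d+1$ applied to $U$. Placing mass far from the hole turns this operator into a sum of line integrals in $d$ chosen directions. We take as hole a thin neighborhood of $d$ flat boxes, arranged so that each box, seen edge-on, projects into the interior of the next one. A singularity of $U$ on one box then produces positive mass on the whole of the preceding box.

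Second, $Q$ has light tails only if the $k$-th moment of $T_u\sharp P^u$ is a homogeneous polynomial of degree $k$ in $u$, for many values of $k$. These are the Helgason--Ludwig conditions \cite{Helgason}, and each is an infinite-dimensional constraint. We enforce any finite number of them by perturbing $P$ outside the hole.

Third, one hole handles only finitely many moments. We correct the next one with a new hole at a much larger scale, and iterate. The new displacement is made flat at $t=0$, so that it hardly affects the earlier stages.

Distant bumps that select directions, and the moment constraints, also appear in the planar construction of \cite{planar}. The cyclic arrangement of boxes, the correction of moments of arbitrary order and the iteration over scales are what give general dimension and rapid decay here.

\section{Open problems}\label{sec:open}

The iteration gives no explicit rate of decay beyond the Schwartz property, and the support of $P$ is neither bounded nor convex.

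\begin{Problem}
Under {\rm (A)}, can $v_2^2(P,Q)$ vanish for $P\ne Q$ with compact supports, or with subgaussian tails? Can it vanish if the support of $P$ is convex?
\end{Problem}

Our argument uses that the displacement depends linearly on the potential, which is special to the quadratic cost.

\begin{Problem}
Does Theorem~\ref{thm:main} have an analogue for the cost $|x-y|^p$ with $p>1$, $p\neq2$?
\end{Problem}

\clearpage
\section*{Supplementary Material}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S.\arabic{theorem}}

\subsection*{Notation and two estimates}
Throughout, $d\geq2$, $B_r$ is the open ball of radius $r$ about the origin, and $\jb{x}=(1+|x|^2)^{1/2}$. For a smooth function $h$ on $\Sph\times\R$ and a weight $w(t)>0$, we write $h\prec w$ if
\[
|\partial_u^\alpha\partial_t^l h(u,t)|\leq C_{\alpha,l}\,w(t)\jb{t}^{-l}\quad\text{for all }\alpha,l.
\]
Here $\partial_u^\alpha$ is a product of rotation fields on the sphere. When $h$ and $w$ depend on a parameter that is being sent to a limit, the constants are uniform in it. All our weights satisfy $w(t)\leq Cw(t')$ for $\frac12\leq\jb{t}/\jb{t'}\leq2$, again uniformly. We call $h$ even or odd according as $h(-u,-t)=\pm h(u,t)$.

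For $s>0$ we use the Fr\'echet spaces
\[
\cX_s=\{\rho\in\mathcal C^\infty(\R^d):|\partial^\alpha\rho|\leq C_\alpha\jb{x}^{-d-s-|\alpha|}\ \text{for all }\alpha\},\qquad
\cY_s=\{h:h\prec\jb{t}^{-1-s}\}.
\]
A bound $O(\cdot)$ in such a space refers to each of its seminorms. We set $m_kh(u)=\int t^kh(u,t)\,dt$, and write $\cP_k$ for the restrictions to $\Sph$ of the homogeneous polynomials of degree $k$.

Let $\cR\rho(u,t)$ be the integral of $\rho$ over $\{u\cdot x=t\}$, and let $\cR^*h(x)=\int h(u,u\cdot x)\,d\sigma(u)$. The Fourier transform of $\cR\rho(u,\cdot)$ at $\tau$ is $\hat\rho(\tau u)$. Put
\[
\Lambda=c_d|\partial_t|^{d-1},\qquad c_d=\tfrac12|\Sph|(2\pi)^{1-d}.
\]
By polar coordinates, for even $h\in\cY_s$ the function $\cR^*\Lambda h$ is the inverse Fourier transform of $\tau u\mapsto\hat h(u,\tau)$. Hence $\cR^*\Lambda\cR\rho=\rho$ for $\rho\in\cX_s$. The map $\cR^*\Lambda$ is continuous from $\cY_s$ to the bounded continuous functions.

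The first lemma is a variant of the classical range theorem (cf.~\cite{Helgason,Solmon}).

\begin{lemma}\label{lem:radon}
Let $s>0$ be non-integer. Then $\cR$ is a continuous bijection, with continuous inverse, from $\cX_s$ onto the space of even $h\in\cY_s$ such that $m_kh\in\cP_k$ for $0\leq k<s$.
\end{lemma}

\begin{proof}
For $\rho\in\cX_s$, integration gives $|\cR\rho|\leq C\jb{t}^{-1-s}$. The derivatives are bounded in the same way, since $\partial_t\cR\rho=\sum_iu_i\cR\partial_i\rho$ and $\cR$ commutes with rotations. Also $m_k\cR\rho=\int(u\cdot x)^k\rho\,dx\in\cP_k$.

Conversely, given $h$, set $F(\tau u)=\hat h(u,\tau)$ and $p(\tau u)=\sum_{k<s}(-i\tau)^km_kh(u)/k!$. By assumption, $p$ is a polynomial on $\R^d$. Since $s$ is not an integer,
\[
|F-p|(\tau u)\leq C\int\min\big(|\tau t|^{\lfloor s\rfloor},|\tau t|^{\lfloor s\rfloor+1}\big)\jb{t}^{-1-s}dt\leq C|\tau|^s.
\]
Applying $\tau\partial_\tau$ or $\partial_u$ to $F$ and $p$ amounts to replacing $h$ by $-\partial_t(th)$ or $\partial_uh$, which are again in $\cY_s$. Integration by parts in $t$ gives rapid decay as $|\tau|\to\infty$. Therefore, if $\chi\in\mathcal C_c^\infty(\R^d)$ equals $1$ near $0$,
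\[
|\partial^\alpha(F-\chi p)(\xi)|\leq C_{\alpha,N}|\xi|^{s-|\alpha|}\jb{\xi}^{-N}\quad\text{for all }\alpha,N.
\]
We split $F-\chi p$ into smooth dyadic pieces and integrate by parts. A derivative of order $l$ of its inverse Fourier transform is then bounded, for $N$ large, by
\[
C\sum_{j\in\mathbb Z}2^{j(d+s+l)}\jb{2^j}^{-N}(1+2^j|x|)^{-N}\leq C\jb{x}^{-d-s-l}.
\]
As $\chi p$ is a Schwartz function, $F=\hat\rho$ for a unique real $\rho\in\cX_s$, and $\cR\rho=h$. Each constant above is controlled by finitely many seminorms of $h$.
\end{proof}

A \emph{displacement} is an odd function $\psi\prec\jb{t}$ with $|\partial_t\psi|\leq\frac12$. For a function $f(u,t)$ we write
\[
\Delta_\psi f=({\rm id}+\psi)\sharp f-f,
\]
where, for each $u$, the signed density $f(u,\cdot)$ is pushed forward by $t\mapsto t+\psi(u,t)$. The operator $\Delta_\psi$ is linear, preserves parity and commutes with multiplication by functions of $u$. For integrable $f$ we have $m_0\Delta_\psi f=0$.

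\begin{lemma}\label{lem:push}
If $\psi_0,\psi_1$ are displacements, $\psi_1-\psi_0\prec v$ and $f\prec w$, then
\[
\Delta_{\psi_1}f-\Delta_{\psi_0}f\prec vw/\jb{t}.
\]
If $\psi\prec1$ is odd and $f$ stays bounded in $\cY_s$, then, as $\eps\to0$,
\begin{equation}\label{eq:expansion}
\Delta_{\eps\psi}f=-\eps\,\partial_t(\psi f)+O(\eps^2)\quad\text{in }\cY_{s+1}.
\end{equation}
\end{lemma}

\begin{proof}
For $0\le r\le 1$, let $T_r={\rm id}+\psi_0+r(\psi_1-\psi_0)$ and let $S_r$ be its inverse in $t$. Then $\jb{S_r}$ is comparable to $\jb{t}$, and implicit differentiation gives $S_r\prec\jb{t}$. Since $T_r\sharp g=(g\circ S_r)\,\partial_tS_r$, the chain rule shows that $g\prec w$ implies $T_r\sharp g\prec w$. The first claim follows by integrating the identity
\[
\partial_r(T_r\sharp f)=-\partial_t\big(T_r\sharp((\psi_1-\psi_0)f)\big).
\]
Using the identity twice, with Taylor's formula, gives the second.
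\end{proof}

To $U\in\mathcal C_c^\infty(\R^d)$ we associate the odd function
\[
\psi_U=\partial_t\Lambda\cR U.
\]
Up to a constant, $\Lambda$ is $\partial_t^{d-1}$ for odd $d$, and $\partial_t^{d-1}$ composed with the Hilbert transform for even $d$. The Hilbert transform of a test function is $\prec\jb{t}^{-1}$, so $\psi_U\prec\jb{t}^{-d-1}$. If the moments of $U$ of order less than $K$ vanish, then $\cR U$ is the $K$-th derivative in $t$ of a test function. In that case
\begin{equation}\label{eq:decay}
\psi_U\prec\jb{t}^{-d-K-1},\qquad m_k\psi_U=0\quad(k<d+K).
\end{equation}
Finally, $\Lambda\cR$ commutes with dilations:
\begin{equation}\label{eq:dilation}
\Lambda\cR[U(\lambda\,\cdot)](u,t)=(\Lambda\cR U)(u,\lambda t),\qquad\Lambda\cR(x\cdot\nabla U)=t\partial_t\Lambda\cR U.
\end{equation}

\subsection*{The hole}
For $\theta\neq0$ we write $I_\theta V(x)=\int_\R V(x+r\theta)\,dr$. This function is constant along $\theta$. By the Fourier slice theorem, $I_\theta|\nabla|^{d+2}V=|\nabla|^{d+2}I_\theta V$ for test functions $V$, where on the right the multiplier acts on $\theta^\perp$.

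\begin{lemma}\label{lem:hole}
Let $K\geq1$ be an integer. There exist a finite union $\bar H\subset B_{1/2}$ of closed full-dimensional boxes with a common center $z\neq0$, contained in $\{|x-z|<|z|/2\}$, a function $V\in\mathcal C_c^\infty(\inte\bar H)$ and nonzero vectors $\theta_1,\dots,\theta_d$ such that:
\begin{enumerate}
\item[(a)] $\sum_{i=1}^dI_{\theta_i}|\nabla|^{d+2}V>0$ on $\bar H$;
\item[(b)] $\partial_t^l\psi_V(u,0)=0$ for all $u$ and $0\leq l\leq K$;
\item[(c)] for $0\leq n<(d+1)K$, the moment $\pi_n(u)=\int(u\cdot x)^nV\,dx$ equals $u_i^{iK}$ if $n=iK$ with $1\leq i\leq d$, and is zero otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cE=\prod_{l=0}^{K+1}(x\cdot\nabla-l)$. By \eqref{eq:dilation}, $\Lambda\cR\cE=t^{K+2}\partial_t^{K+2}\Lambda\cR$. So (b) holds for every function in $\cE(\mathcal C_c^\infty)$. By scaling, $I_\theta\cE=\tilde\cE I_\theta$ with $\tilde\cE=\prod_{l=1}^{K+2}(x\cdot\nabla-l)$.

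\emph{Step 1: a profile.} Set $N=(d+1)K+(d-1)+(K+2)$. We claim that there is $\beta\in\mathcal C_c^\infty(-1,1)$ such that $g=|\partial|^{d+2}\beta^{(N)}$ satisfies
\begin{equation}\label{eq:profile}
g(0)=1,\qquad g\geq-\tfrac1{2d}\ \text{ on }\R.
\end{equation}
By translating, dilating and normalizing a nonzero test function, we find $\beta_1\in\mathcal C_c^\infty(-1,1)$ whose function $g_1$ has $g_1(0)=1$. As $g_1$ is continuous and vanishes at infinity, there are $0<a_1<a_2$ with $g_1\geq0$ on $[-a_1,a_1]$ and $|g_1|\leq\frac1{4d}$ outside $(-a_2,a_2)$. Take $\lambda>a_2/a_1$ and $g(r)=m^{-1}\sum_{j=1}^mg_1(\lambda^jr)$, which has the required form. For each $r$, at most one $j$ has $a_1<\lambda^j|r|<a_2$. Thus $g\geq-\frac1{4d}-\|g_1\|_\infty/m$, and \eqref{eq:profile} holds for large $m$.

\emph{Step 2: the boxes.} We read indices modulo $d$. Let $r_{il}\in\{0,\dots,d-1\}$ be congruent to $i-l$, and define
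\[
C_i=\{x:|x_l|\leq r_{il}\text{ for all }l\},\qquad
\theta_i=e_{i+1}+\frac1{4d}\sum_{l\neq i,i+1}e_l,\qquad
p_i(x)=x-x_{i+1}\theta_i.
\]
Then $C_i\subset e_i^\perp$, $\theta_i\cdot e_i=0$, and $\theta_l\cdot e_i>0$ for $l\neq i$. The map $p_i$ projects onto $e_{i+1}^\perp$ along $\theta_i$ and preserves $x_i$. Note that $r_{i+1,l}=r_{il}+1$ for $l\neq i+1$.

Let $\zeta_i(x)$ be the product, over $l\neq i,i+1$, of smooth cutoffs in $p_i(x)_l$. We take them with values in $[0,1]$, equal to $1$ for $|p_i(x)_l|\leq r_{il}+\frac12$, and supported in $|p_i(x)_l|<r_{il}+1$. For $d=2$ this means $\zeta_i=1$. In all cases $\zeta_i=1$ on $C_i$, and $\zeta_i$ is constant along $\theta_i$ and along $e_i$.

Put $z=(2d,\dots,2d)$ and fix $\vartheta\in\mathcal C_c^\infty(-1,1)$ with integral $1$. For $\delta,\delta'\in(0,1)$, set
\[
w_i(z+x)=\zeta_i(x)\beta(x_i/\delta),\qquad
V_i(z+x)=w_i(z+x)\,\frac{\vartheta(x_{i+1}/\delta')}{\delta'},
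\]
\[
\bar H=z+\bigcup_{i=1}^d\big(C_i+[-\delta',\delta']^d\big).
\]
If $z+x\in\supp V_i$, then $p_i(x)\in C_{i+1}$ and $|x_{i+1}|<\delta'$. Hence $V_i\in\mathcal C_c^\infty(\inte\bar H)$. Moreover $I_{\theta_i}V_i=w_i$, and $|x-z|<d\sqrt d=|z|/2$ on $\bar H$.

\emph{Step 3: positivity.} Define
\[
A_i=\partial_i^{(d+1)K}\prod_{l\neq i}(\theta_l\cdot\nabla),\qquad
\gamma_i=(2d)^{K+2}\prod_{l\neq i}\theta_l\cdot e_i>0,\qquad
V^0=\delta^{N+d+2}\sum_{i=1}^d\gamma_i^{-1}\cE A_iV_i.
\]
For $l\neq i$ we have $I_{\theta_l}A_iV_i=0$, because $A_i$ contains $\theta_l\cdot\nabla$. Therefore
\[
I_{\theta_i}V^0=\delta^{N+d+2}\gamma_i^{-1}\tilde\cE A_iw_i,
\]
which does not depend on $\delta'$. On $\theta_i^\perp$ take orthonormal coordinates $(x_i,y)$, with $y\in\R^{d-2}$, and put $r=(x_i-2d)/\delta$. Then $w_i=\zeta(y)\beta(r)$ for a test function $\zeta$, and
\[
x\cdot\nabla=2d\,\delta^{-1}\partial_r+r\partial_r+y\cdot\nabla_y.
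\]
Likewise, $\theta_l\cdot\nabla$ acts as $(\theta_l\cdot e_i)\delta^{-1}\partial_r$ plus a fixed derivative in $y$. So, as $\delta\to0$,
\[
\delta^N\gamma_i^{-1}\tilde\cE A_iw_i\to\zeta(y)\beta^{(N)}(r)
\]
as test functions of $(r,y)$. In these variables $\delta^{d+2}|\nabla|^{d+2}$ has symbol $(\xi_r^2+\delta^2|\xi_y|^2)^{(d+2)/2}$. Dominated convergence on the Fourier side yields
\[
\sup_{x\in\R^d}\Big|I_{\theta_i}|\nabla|^{d+2}V^0(z+x)-\zeta_i(x)g(x_i/\delta)\Big|\to0.
\]
By \eqref{eq:profile}, $\sum_i\zeta_i(x)g(x_i/\delta)\geq1-\frac{d-1}{2d}>\frac12$ on $\bigcup_iC_i$. We fix $\delta$ so small that the sum in (a), for $V^0$, is positive on $z+\bigcup_iC_i$. That sum is continuous and independent of $\delta'$, so it is positive on $\bar H$ once $\delta'$ is small. A dilation about the origin now brings $\bar H$ inside $B_{1/2}$ and preserves (a) and (b).

\emph{Step 4: the moments.} The operator $\cE$ multiplies the moments of order $n$ by the nonzero number $\prod_l(-d-n-l)$. Because of the factor $\partial_i^{(d+1)K}$, the moments of $V^0$ of order less than $(d+1)K$ vanish. Monomials are linearly independent on $\inte\bar H$, so there is $V^1\in\mathcal C_c^\infty(\inte\bar H)$ such that $\cE V^1$ satisfies (c). We take $V=AV^0+\cE V^1$ with $A$ a large constant.
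\end{proof}

\subsection*{Correction of the moments}
From now on $s\in\{\frac52,\frac72,\dots\}$ and $K=s+\frac32$, the largest integer below $s+2$. We take $\bar H$ and $V$ from Lemma~\ref{lem:hole}.

For $2\leq j\leq dK+1$ choose $\kappa_j\in\mathcal C_c^\infty(\R)$ of parity $(-1)^j$, equal to $t^j$ on $[-1,1]$, whose moments of order less than $d+K$ vanish. Let $h_j=\Lambda^{-1}\kappa_j$. The argument for \eqref{eq:decay} gives $h_j\prec\jb{t}^{-K-2}$ and $m_kh_j=0$ for $k\leq K$.

A \emph{control} is a vector $b=(b_j)$ of smooth functions on $\Sph$ such that $b_j$ has parity $(-1)^j$ and is orthogonal to $\cP_j$ in $L_2(\sigma)$. By Lemma~\ref{lem:radon}, the formula
\[
Jb=\cR^{-1}\sum_jb_j(u)h_j(t)=\cR^*\sum_jb_j(u)\kappa_j(t)
\]
defines a continuous linear map from the controls, with the $\mathcal C^\infty$ topology, into $\cX_{s+1}$. By orthogonality,
\begin{equation}\label{eq:Jzero}
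Jb(x)=\sum_j\int b_j(u)(u\cdot x)^j\,d\sigma(u)=0\qquad\text{for }|x|\leq1.
\end{equation}
The first-order effect of a control on the moments is given by the matrix function
\[
M^0_{kj}=-m_k\partial_t(\psi_Vh_j),\qquad1\leq k\leq K,\quad2\leq j\leq dK+1.
\]

\begin{lemma}\label{lem:control}
{\rm (i)} If $\rho\in\cX_{s+1}$ is radial and vanishes on $B_{1/2}$, then $m_k\partial_t(\psi_V\cR\rho)=0$ for $1\leq k\leq K$.

{\rm (ii)} There is $\delta_0>0$ with the following property. Let $M$ be a smooth matrix function on $\Sph$, with $M_{kj}$ of parity $(-1)^{k+j}$ and $\|M-M^0\|_\infty\leq\delta_0$. Let $e=(e_k)_{k=1}^K$ be smooth, with $e_k$ of parity $(-1)^k$. Then there is a control $b$ such that
\[
(Mb+e)_k\in\cP_k\quad(1\leq k\leq K),\qquad\|b\|_{\mathcal C^l}\leq C_l\|e\|_{\mathcal C^l}\quad(l\geq0).
\]
The constant $C_l$ depends on $M$ only through a bound on $\|M\|_{\mathcal C^l}$.
\end{lemma}

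\begin{proof}
Since $\hat V$ vanishes to order $K$ at the origin, for $k\leq K$ we can write $t^{k-1}\psi_V=\Lambda G_k$, where
\[
\hat G_k(u,\tau)=\tau^{1-d}(i\partial_\tau)^{k-1}\big(i\tau^d\hat V(\tau u)\big).
\]
This is an entire function of $\tau$, of exponential type at most $\frac12$ and rapidly decreasing on $\R$. By the Paley--Wiener theorem, $G_k(u,\cdot)$ is supported in $[-\frac12,\frac12]$. Thus, for $f\in\cY_{s+1}$,
\begin{equation}\label{eq:local}
-m_k\partial_t(\psi_Vf)=k\int t^{k-1}\psi_Vf\,dt=k\int_{-1/2}^{1/2}G_k\,\Lambda f\,dt.
\end{equation}

In (i), $\kappa=\Lambda\cR\rho$ is a continuous even function of $t$ alone. For $|x|=r$,
\[
\rho(x)=\cR^*\kappa(x)=c\,r^{2-d}\int_0^r\kappa(t)(r^2-t^2)^{(d-3)/2}dt.
\]
Uniqueness for Abel's integral equation gives $\kappa=0$ on $[-\frac12,\frac12]$, and \eqref{eq:local} proves (i).

For (ii), we insert $\hat V(\tau u)=\sum_n(-i\tau)^n\pi_n(u)/n!$ in the formula for $\hat G_k$. This shows that $M^0_{kj}=k\int t^jG_k\,dt$ is a nonzero constant times $\pi_{j+k-2}$. Each $j$ has a unique expression $j=iK+2-k$ with $1\leq i\leq d$ and $1\leq k\leq K$. By Lemma~\ref{lem:hole}(c), the only nonzero entry of that column is in row $k$, and it is a nonzero multiple of $u_i^{iK}$. In particular, $M^0(M^0)^{\top}$ is diagonal and positive definite at every $u$.

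We work in the $L_2(\sigma)$ spaces of vectors with the prescribed parities. Let $\Pi$ be the orthogonal projection onto $\{b:b_j\perp\cP_j\}$, and $\Pi'$ the one onto $\mathcal F=\{y:y_k\perp\cP_k\}$. Both differ from the identity by finite rank operators. Consider
\[
\mathcal A_M=\Pi'M\Pi M^\top:\mathcal F\to\mathcal F.
\]
Since $M^0(M^0)^\top$ is invertible, $\mathcal A_{M^0}$ is Fredholm of index zero.

We check that it is injective. If $\mathcal A_{M^0}y=0$, then $\Pi(M^0)^\top y=0$, that is, $u_i^{iK}y_k\in\cP_{iK+2-k}$ for all $i,k$. Extend $y_k$ to $\R^d\setminus\{0\}$ as a homogeneous function of degree $2-k$. Then $\xi_1^Ky_k=a_1$ and $\xi_2^{2K}y_k=a_2$ almost everywhere, for polynomials $a_1,a_2$. From $\xi_2^{2K}a_1=\xi_1^Ka_2$ we see that $\xi_1^K$ divides $a_1$. So $y_k$ is a homogeneous polynomial of degree $2-k$: linear if $k=1$, constant if $k=2$, and zero otherwise. In each case $y_k\in\cP_k$, hence $y_k=0$.

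Consequently, for $\delta_0$ small, $\mathcal A_M$ and the matrices $M(u)M(u)^\top$ have uniformly bounded inverses. Set $y=-\mathcal A_M^{-1}\Pi'e$ and $b=\Pi M^\top y$. Then $\Pi'(Mb+e)=0$, as required. The vectors $p=Mb+e$ and $p'=M^\top y-b$ lie in fixed finite-dimensional spaces of polynomials, and their norms are at most $C\|e\|_{L_2}$. The identity $y=(MM^\top)^{-1}(p+Mp'-e)$ now gives the smoothness of $b$ and the bounds.
\end{proof}

\subsection*{An example with one hole}
An \emph{$s$-configuration} is a triple $(\rho,q,U)$ such that
\begin{itemize}
\item $\rho\in\cX_s$, $\rho\geq0$ and $\liminf_{|x|\to\infty}|x|^{d+s}\rho(x)>0$;
\item $q>0$ on $\R^d$ and $q-\rho\in\cX_{s+1}$;
\item $U\in\mathcal C_c^\infty(\inte\{\rho=0\})$, $\|\partial_t\psi_U\|_\infty<\frac12$ and $\cR(q-\rho)=\Delta_{\psi_U}\cR\rho$.
\end{itemize}
We do not normalize the mass. These conditions imply $q\geq c\jb{x}^{-d-s}$ and $\cR\rho\geq c\jb{t}^{-1-s}$ for some $c>0$.

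Define $M^\eps_{kj}=\eps^{-1}m_k\Delta_{\eps\psi_V}h_j$. By \eqref{eq:expansion}, $M^\eps\to M^0$ in $\mathcal C^\infty$ as $\eps\to0$.

\begin{lemma}\label{lem:block}
For all sufficiently small $\eps>0$ there is an $(s+1)$-configuration $(\bar\rho,\bar q,\eps V)$ with $\{\bar\rho=0\}=\bar H$.
\end{lemma}

\begin{proof}
Write $\psi=\psi_V$ and $\cL\rho=-\cR^*\Lambda\partial_t(\psi\cR\rho)$. The function $|\nabla|^{d+2}V$ is continuous and $O(\jb{x}^{-2})$, so $I_\theta|\nabla|^{d+2}V(x)$ is jointly continuous in $x$ and $\theta\ne0$. Let $\omega\in\mathcal C_c^\infty(\R^d\setminus\{0\})$ be a sum of nonnegative bumps of unit mass, one close to each $\theta_i$. If the bumps are narrow enough, Lemma~\ref{lem:hole}(a) gives
\[
F(x):=\frac{c_d}{2\pi}\int\omega(\theta)\,I_\theta|\nabla|^{d+2}V(x)\,d\theta>0\quad\text{on }\bar H.
\]
Put $a(u)=\cR\omega(u,0)$. Since $\int\hat\omega(r\xi)\,dr=2\pi|\xi|^{-1}a(\xi/|\xi|)$, Fubini's theorem shows that $F$ is the inverse Fourier transform of $c_d\,a(\xi/|\xi|)|\xi|^{d+1}\hat V(\xi)$. In other words, $F=-\cR^*\Lambda(a\,\partial_t\psi)$.

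For $\lambda\geq1$ let $\omega_\lambda(x)=\lambda^{1-d}\omega(x/\lambda)$. Then $\cR\omega_\lambda(u,t)=\cR\omega(u,t/\lambda)$, so $\cR\omega_\lambda-a\prec\jb{t}/\lambda$. By \eqref{eq:decay},
\[
\partial_t(\psi\cR\omega_\lambda)-a\,\partial_t\psi\prec\lambda^{-1}\jb{t}^{-d-K-1},
\]
and $m_k\partial_t\psi=0$ for $k\le K$. Hence, as $\lambda\to\infty$,
\begin{equation}\label{eq:far}
\cL\omega_\lambda\to F\ \text{ uniformly},\qquad m_k\partial_t(\psi\cR\omega_\lambda)\to0\ \text{ in }\mathcal C^\infty\quad(1\le k\leq K).
\end{equation}

Choose nonnegative $\rho_1,\rho_2\in\cX_{s+1}$ as follows. The first is radial, vanishes on $B_{1/2}$ and equals $\jb{x}^{-d-s-1}$ outside $B_1$. The second vanishes exactly on $\bar H$. Fix $A>0$ such that $AF+\cL\rho_1\geq3$ on an open set $\mathcal O\supset\bar H$, and put
\[
\rho^\lambda=A\omega_\lambda+\rho_1+\lambda^{-1}\rho_2.
\]
For small $\eps$ we apply Lemma~\ref{lem:control}(ii) with $M=M^\eps$ and $e_k=\eps^{-1}m_k\Delta_{\eps\psi}\cR\rho^\lambda$. We obtain a control $b=b(\lambda,\eps)$ such that $\bar\rho=\rho^\lambda+Jb$ satisfies
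\begin{equation}\label{eq:momentsok}
m_k\Delta_{\eps\psi}\cR\bar\rho\in\cP_k,\qquad0\leq k\leq K.
\end{equation}
By \eqref{eq:expansion}, \eqref{eq:far} and Lemma~\ref{lem:control}(i),
\[
\lim_{\lambda\to\infty}\limsup_{\eps\to0}\|b\|_{\mathcal C^l}=0\quad\text{for every }l.
\]
In view of \eqref{eq:Jzero}, we can therefore fix $\lambda$ so large that $\omega_\lambda=0$ on $B_1$ and, for all small $\eps$, both $|Jb|\leq\rho_1/2$ on $\R^d$ and $\cL\bar\rho\geq2$ on $\mathcal O$. Then $\bar\rho\geq\rho^\lambda/2$, the zero set of $\bar\rho$ is $\bar H$, and $\bar\rho$ stays bounded in $\cX_{s+1}$ as $\eps\to0$.

By \eqref{eq:momentsok}, \eqref{eq:expansion} and Lemma~\ref{lem:radon}, we have $\Delta_{\eps\psi}\cR\bar\rho=\cR\bar\mu$, where
\[
\bar\mu=O(\eps)\ \text{ in }\cX_{s+2},\qquad\bar\mu=\eps\cL\bar\rho+O(\eps^2)\ \text{ uniformly}.
\]
Let $\bar q=\bar\rho+\bar\mu$. On $\mathcal O$ we have $\bar q\geq\bar\mu\geq\eps$ for small $\eps$. Outside $\mathcal O$ we have $\bar\rho\geq c\jb{x}^{-d-s-1}$ with $c$ independent of $\eps$, and this dominates $|\bar\mu|$. So $\bar q>0$.
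\end{proof}

\subsection*{Adding a hole}
The following quantity is needed only for \eqref{eq:rate}:
\[
\Gamma(\rho)=\sup_{u,t}\ \frac{1}{\jb{t}^4\,\cR\rho(u,t)}\int_{|x|>|t|}\rho\,dx.
\]
It is finite for every configuration.

\begin{lemma}\label{lem:glue}
Let $(\rho,q,U)$ be an $s$-configuration and fix a sufficiently small $\eps>0$. For all large $L$ there is an $(s+1)$-configuration $(\rho',q',U')$ with
\[
U'=U+\eps L^2V(\cdot/L),\qquad\{\rho'=0\}=\{\rho=0\}\cup L\bar H.
\]
Moreover, as $L\to\infty$:
\begin{enumerate}
\item[(i)] $\rho'-\rho$ and $q'-q$ are $O(L^{-1/2})$ in $\cX_{s-1}$;
\item[(ii)] on any fixed compact set, eventually $\rho'\geq\rho$;
\item[(iii)] $\limsup\Gamma(\rho')\leq\Gamma(\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $\eps$ so small that Lemma~\ref{lem:block} applies, $\|M^\eps-M^0\|_\infty\leq\delta_0/2$, and $\|\partial_t\psi_U\|_\infty+\eps\|\partial_t\psi_V\|_\infty<\frac12$. In the rest of the proof the only varying parameter is $L$.

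Write $\psi=\psi_U$, $\psi_L(u,t)=\eps L\psi_V(u,t/L)$ and $\psi'=\psi+\psi_L$. By \eqref{eq:dilation}, $\psi'=\psi_{U'}$. By Lemma~\ref{lem:hole}(b),
\begin{equation}\label{eq:flat}
\psi_L\prec L\min\big(1,(\jb{t}/L)^{K+1}\big).
\end{equation}
In particular, $\psi_L$ and $\psi'$ are displacements, uniformly in $L$. We introduce the dilations
\[
Dg(x)=L^{-d-s}g(x/L),\qquad Dh(u,t)=L^{-1-s}h(u,t/L).
\]
They satisfy $\cR D=D\cR$, $\Delta_{\psi_L}D=D\Delta_{\eps\psi_V}$ and $m_kD=L^{k-s}m_k$. If $h$ is bounded in $\cY_a$, then $Dh\prec L^{-1-s}\jb{t/L}^{-1-a}$.

Errors will be measured by the weight
\[
W(t)=L^{-1-s}\min\big((L/\jb{t})^{1/2},(L/\jb{t})^{s+3}\big).
\]
If $h\prec W$, then
\begin{equation}\label{eq:W}
m_kh=O(L^{k-s})\text{ in }\mathcal C^\infty\ \ (k\leq K),\qquad h=O(L^{-1})\text{ in }\cY_{s-1},\qquad h=O(L^2)\text{ in }\cY_{s+2}.
\end{equation}
Since $\psi\prec1$, Lemma~\ref{lem:push} gives, for $h$ bounded in $\cY_{s+1}$,
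\begin{equation}\label{eq:cross}
(\Delta_{\psi'}-\Delta_{\psi_L})Dh\prec\jb{t}^{-1}L^{-1-s}\jb{t/L}^{-s-2}\leq CL^{-1/2}W.
\end{equation}

\emph{Step 1: an approximate solution.} Choose smooth cutoffs $\chi,\chi_0$ with values in $[0,1]$. The first is supported in $B_1$, equals $1$ near $0$ and vanishes on $\bar H$. The second has compact support and equals $1$ on $\{\rho=0\}$. Put $\chi_L=\chi(\cdot/L)$, $\mu=q-\rho$, $\bar\mu=\bar q-\bar\rho$ and
\[
\tilde\rho=\chi_L\rho+\sqrt L\,(1-\chi_0)D\bar\rho.
\]
Then
\[
E:=\Delta_{\psi'}\cR\tilde\rho-\cR\big(\chi_L\mu+\sqrt L\,D\bar\mu\big)=E_1+E_2+E_3+E_4,
\]
where
\begin{align*}
E_1&=(\Delta_{\psi'}-\Delta_\psi)\cR(\chi_L\rho),&
E_2&=\Delta_\psi\cR(\chi_L\rho)-\cR(\chi_L\mu),\\
E_3&=\sqrt L\,(\Delta_{\psi'}-\Delta_{\psi_L})D\cR\bar\rho,&
E_4&=-\sqrt L\,\Delta_{\psi'}\cR(\chi_0D\bar\rho).
\end{align*}
We show that each term is $\prec W$, using Lemmas~\ref{lem:radon} and \ref{lem:push}.

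The function $\chi_L\rho$ is $O(1)$ in $\cX_s$ and $O(L)$ in $\cX_{s+1}$. With \eqref{eq:flat} and $K\geq s+1$, this gives $E_1\prec\min(L^{-1-s},L^2\jb{t}^{-s-3})\leq W$.

Both terms of $E_2$ are $O(L)$ in $\cY_{s+2}$. Since $\Delta_\psi\cR\rho=\cR\mu$, we also have
\[
E_2=\cR((1-\chi_L)\mu)-\Delta_\psi\cR((1-\chi_L)\rho).
\]
Here $(1-\chi_L)\mu$ and $(1-\chi_L)\rho$ are images under $D$ of bounded families in $\cX_s$. So $E_2\prec\min(L^{-1-s},L\jb{t}^{-s-3})\leq W$.

The bound for $E_3$ is \eqref{eq:cross}. Finally, $\chi_0D\bar\rho=O(L^{-d-s})$ in $\cX_{s+2}$, so $E_4\prec L^{1/2-d-s}\jb{t}^{-s-3}\leq W$.

\emph{Step 2: an exact solution.} By \eqref{eq:cross} and \eqref{eq:W},
\[
M_{kj}:=\eps^{-1}L^{s-k}m_k\Delta_{\psi'}Dh_j=M^\eps_{kj}+O(L^{-1/2})\quad\text{in }\mathcal C^\infty,
\]
and $e_k=\eps^{-1}L^{s-k}m_kE$ is bounded in $\mathcal C^\infty$. For large $L$, Lemma~\ref{lem:control}(ii) provides a control $b$, bounded in $\mathcal C^\infty$, such that
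\[
E':=E+\Delta_{\psi'}D\cR Jb
\]
satisfies $m_kE'\in\cP_k$ for $1\leq k\leq K$. This also holds for $k=0$, because $m_0\Delta_{\psi'}=0$. As $\Delta_{\eps\psi_V}\cR Jb$ is bounded in $\cY_{s+2}$, \eqref{eq:cross} shows that $E'\prec W$.

We now apply Lemma~\ref{lem:radon} with the indices $s-1$ and $s+2$. By \eqref{eq:W}, $E'=\cR g$, where
\begin{equation}\label{eq:g}
g=O(L^{-1})\text{ in }\cX_{s-1},\qquad g=O(L^2)\text{ in }\cX_{s+2}.
\end{equation}
Define
\[
\rho'=\tilde\rho+DJb,\qquad q'=\rho'+\chi_L\mu+\sqrt L\,D\bar\mu+g.
\]
Then $\rho'\in\cX_{s+1}$, $q'-\rho'\in\cX_{s+2}$ and $\cR(q'-\rho')=\Delta_{\psi'}\cR\rho'$. We can also write
\begin{equation}\label{eq:qprime}
q'=\chi_Lq+\sqrt L\,D\bar q-\sqrt L\,\chi_0D\bar\rho+DJb+g.
\end{equation}
The image under $D$ of a bounded family in $\cX_s$ is $O(L^{-1})$ in $\cX_{s-1}$. This proves (i).

\emph{Step 3: positivity.} By \eqref{eq:Jzero}, $\rho'=\tilde\rho$ on $B_L$. Outside $B_L$ we have $|DJb|\leq CD\bar\rho$. Hence $\tilde\rho/2\leq\rho'\leq2\tilde\rho$ for large $L$. This gives $\rho'\geq0$ and the lower bound at infinity. Since $\chi_L=1$ on any fixed compact set for large $L$, and $\chi_L=0$ on $L\bar H$, we also get (ii) and the description of $\{\rho'=0\}$.

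By \eqref{eq:g},
\[
|g(x)|\leq C\jb{x}^{-d-s}\min\big(\jb{x}/L,(L/\jb{x})^2\big).
\]
So there is $\delta>0$, independent of $L$, such that $\chi=1$ on $B_{2\delta}$ and $|g|\leq q/2$ on $\{\jb{x}\leq\delta L\}$. On that set $DJb=0$, and \eqref{eq:qprime} gives
\[
q'\geq q/2-CL^{1/2-d-s}\chi_0>0
\]
for large $L$. On $\{\jb{x}>\delta L\}$ we have $\chi_0=0$ and
\[
|DJb|+|g|\leq CL^{-d-s}\jb{x/L}^{-d-s-1}\leq CD\bar q<\sqrt L\,D\bar q.
\]
Thus $q'>0$ everywhere, and $(\rho',q',U')$ is an $(s+1)$-configuration.

\emph{Step 4: proof of {\rm (iii)}.} The functions $\cR\rho(u,t)$ and $\int_{|x|>|t|}\rho$ are comparable to $\jb{t}^{-1-s}$ and $\jb{t}^{-s}$, respectively. By (i), for $|t|\leq L^{1/3}$ each changes by a factor $1+O(L^{-1/6})$ when $\rho$ is replaced by $\rho'$.

For $|t|>L^{1/3}$ and large $L$, we have $2\cR\rho'\geq\cR(\chi_L\rho)+\sqrt L\,D\cR\bar\rho$. We bound the tails of the two parts of $\tilde\rho$. By scaling,
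\[
\int_{|x|>|t|}D\bar\rho\leq C(L+|t|)\,D\cR\bar\rho(u,t).
\]
The integral of $\chi_L\rho$ over $\{|x|>|t|\}$ is at most $C|t|^{-s}$, and is zero if $|t|\geq L$. If $|t|\leq\delta L$, then $|t|^{-s}\leq C|t|\,\cR(\chi_L\rho)(u,t)$, as one sees from the part of the hyperplane inside $B_{2|t|}$. If $\delta L<|t|<L$, then $|t|^{-s}\leq CL\,D\cR\bar\rho(u,t)$. Altogether, for $|t|>L^{1/3}$,
\[
\int_{|x|>|t|}\rho'\leq C(L+|t|)\,\cR\rho'(u,t)\leq CL^{-1/3}\jb{t}^4\,\cR\rho'(u,t).
\]
This proves (iii).
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\|g\|_l=\max_{|\alpha|\leq l}\sup_x\jb{x}^l|\partial^\alpha g(x)|$. Fix $l>d$ such that $\mathcal V$ contains a $\|\cdot\|_l$-ball of the Schwartz space about $\rho_*$. Let $\gamma\in(0,1)$ be small and put $s_j=l+j+\frac32$. The norm $\|\cdot\|_{l+j}$ is continuous on $\cX_{s_j-1}$. We start from the $s_0$-configuration
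\[
\rho_0=q_0=\rho_*+\gamma\jb{x}^{-d-s_0},\qquad U_0=0.
\]

Given an $s_j$-configuration $(\rho_j,q_j,U_j)$, we apply Lemma~\ref{lem:glue} to obtain $(\rho_{j+1},q_{j+1},U_{j+1})$. Denote the new hole by $H_j$, its center by $z_j$, and let $\psi_j=\psi_{U_{j+1}-U_j}$. Note that $\psi_j(u,0)=0$. We first choose $\eps$ so that $\|\partial_t\psi_j\|_\infty\leq2^{-j-1}\eta$; this norm does not depend on $L$. We then choose $L$ so large that
\begin{itemize}
\item $\|\rho_{j+1}-\rho_j\|_{l+j}+\|q_{j+1}-q_j\|_{l+j}\leq2^{-j}\gamma$;
\item $\rho_{j+1}\geq\rho_j$ and $q_{j+1}\geq(1-2^{-j-1})q_j$ on $B_{j+1}$;
\item $\Gamma(\rho_{j+1})\leq\Gamma(\rho_j)+2^{-j}$;
\item $\supp(U_{j+1}-U_j)$ is at distance greater than $1$ from $\R^d\setminus H_j$;
\item $|z_j|>4|z_{j-1}|$, if $j\geq1$.
\end{itemize}

For each $i$, the sequences $(\rho_j)_{j\geq i}$ and $(q_j)_{j\geq i}$ converge in $\|\cdot\|_{l+i}$. Their limits $\rho$ and $q$ are therefore Schwartz functions, within $O(\gamma)$ of $\rho_*$ in $\|\cdot\|_l$. By the second condition, $q>0$ and $\{\rho=0\}=\bigcup_jH_j$. By the third,
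\begin{equation}\label{eq:Gamma}
\Gamma(\rho)\leq\Gamma(\rho_0)+2<\infty.
\end{equation}
Since $\int\rho_j=\int q_j$ for all $j$, the limits have the same mass, which is $1+O(\gamma)$. We divide both by it. For small $\gamma$ this gives probabilities $P,Q$ with densities in $\mathcal V$. They are different, because $P(H_0)=0<Q(H_0)$.

Each $H_j$ is star-shaped about $z_j$ and lies in the ball $\{|x-z_j|<|z_j|/2\}$. These balls have disjoint closures and escape to infinity, so the complement of their union is connected. A point of the $j$-th ball outside $H_j$ can be joined to that complement, without meeting $H_j$, by moving radially away from $z_j$. Thus $\{\rho>0\}$ is connected. As each $H_j$ is the closure of its interior, $\{\rho>0\}=\inte(\supp(P))$, and the boundary of the support is the negligible set $\bigcup_j\partial H_j$. This proves (1).

The series $T_u(t)=t+\sum_j\psi_j(u,t)$ converges locally uniformly, together with its derivative in $t$, and $|T_u'-1|\leq\eta$. Passing to the limit in $\cR q_j=({\rm id}+\psi_{U_j})\sharp\cR\rho_j$ gives $T_u\sharp P^u=Q^u$. Being increasing, $T_u$ is the OT map. This proves (2).

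Finally, the inversion formula gives, for any test function $U$,
\[
\int_{\Sph}\int_0^{u\cdot x}\psi_U(u,t)\,dt\,d\sigma(u)=U(x)-U(0).
\]
The origin is in no hole, so \eqref{eq:potential} yields $\Phi=-2\sum_j(U_{j+1}-U_j)$. By the fourth condition on $L$, every term vanishes on $\Omega$. This proves (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We use the pair just constructed. For $a,x\in\R$,
\[
(a-T_u(x))^2-(x-T_u(x))^2-\big(f_u(a)-f_u(x)\big)=2\int_x^a\big(T_u(t)-T_u(x)\big)\,dt.
\]
The right-hand side lies between $(1-\eta)(a-x)^2$ and $(1+\eta)(a-x)^2$. Take for $a$ and $x$ the quantiles of $\nu^u$ and $P^u$ at the same level, so that $T_u(x)$ is the quantile of $Q^u$. Integrating over the level and over $u$ gives \eqref{eq:stab}. If $\nu$ is carried by $\Omega$, then $\int\Phi\,d(\nu-P)=0$ and we obtain \eqref{eq:pyth}. This applies almost surely to $\nu=P_n$, and $\cS_2(P_n,P)>0$ because $P$ has a density.

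It remains to prove the bounds in \eqref{eq:rate} for $\E[\cS_2(P_n,P)]$. Let $X\sim P$. The cost $\mathcal T_2$ is at least the squared difference of the means, so
\[
\E[\cS_2(P_n,P)]\geq\frac{\E|X-\E X|^2}{dn}.
\]

For the upper bound we use \cite[Theorem~5.1]{BL}: if a probability $\lambda$ has distribution function $G$ and a positive density $g$ on its supporting interval, then its empirical measure satisfies
\[
\E[\mathcal T_2(\lambda_n,\lambda)]\leq\frac{2J_2(\lambda)}{n+1},\qquad J_2(\lambda)=\int\frac{G(1-G)}{g}\,dt,
\]
the integral being over that interval. Let $r\geq1$, and let $\lambda$ be $P^u$ conditioned on $[-r,r]$. If $F_u$ is the distribution function of $P^u$, then $F_u(t)(1-F_u(t))\leq P(|X|>|t|)$. By \eqref{eq:Gamma},
\[
J_2(\lambda)\leq\frac1{P(B_1)}\int_{-r}^r\frac{F_u(1-F_u)}{\cR\rho(u,\cdot)}\,dt\leq Cr^5,
\]
uniformly in $u$. We couple $P^u$ and $\lambda$ by keeping $u\cdot X$ when it falls in $[-r,r]$, and replacing it with an independent draw from $\lambda$ otherwise. The quadratic cost of this coupling is at most $4\E[|X|^2\mathbb I(|X|>r)]$, which is $O(r^{-m})$ for every $m$. We apply the coupling to each observation. The triangle inequality for $\mathcal T_2^{1/2}$ then gives
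\[
\E[\mathcal T_2(P_n^u,P^u)]\leq C\frac{r^5}n+C_mr^{-m}.
\]
Taking $r=n^{\delta/5}$ and $m\geq5/\delta$, and integrating over $u$, completes the proof.
\end{proof}

\end{document}
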